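# A Short Convergence Proof for Non-Bayesian Mapping and Planning with Perfect State Sensing and Reliable Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given of the main convergence theorem of [1], on non-Bayesian mapping and planning in a finite model where the system knows its own state. Each sensor is assumed to be correct with probability greater than one half, and the step sizes satisfy the usual stochastic approximation conditions. Both map estimators, and the cost-to-go estimates computed from them, are shown to converge to their true values with probability one under every non-anticipative policy. The proof applies the martingale convergence theorem once and is otherwise deterministic. Its key step compares the projected estimate, in the $\ell_1$ norm, with a point of the simplex that is moved by the same noise. The projected estimator is misprinted in [1]. With the Euclidean projection the printed recursion is shown to be inconsistent, and the theorem is proved for the corrected one. With clipping and normalizing as the projection, both recursions are covered.

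## I. INTRODUCTION

This paper concerns an autonomous system that learns a random environment while it plans its motion. In the formulation of [1], the environment has independent components with fixed but unknown distributions, observed through known noisy sensors. Two estimators are proposed there: a least-residual estimator (E1) and a projected stochastic approximation (E2). The main result, [1, Proposition 2], treats perfect state sensing. It asserts that, under a "reliable sensor assumption", both estimators and the resulting cost-to-go estimates are strongly consistent for any non-anticipative control. That result is proved here from first principles, with the misprints identified in Section IV corrected. The continuity of the planning equations, which [1] states without proof, is proved as well.

The difficult part is (E2), for three reasons. The sensor matrix depends on the controlled state, so its time average need not converge. The true distribution may lie on the boundary of the simplex, where the projection cannot be ignored. Finally, a reliable sensor matrix need not be positive definite, so the usual argument with the squared Euclidean error fails (Section V).

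Projected recursions are traditionally analyzed by interpolating the iterates and comparing them with a projected differential equation or inclusion [3]. A recent quantitative treatment uses the Skorokhod map [4]. For unprojected contractions in non-Euclidean norms, one may smooth the norm [5] or subtract an auxiliary noise process from the iterate [6]–[8]. The present proof follows the last approach and carries it through the projection by two observations. First, projecting a vector of total mass one onto the simplex does not increase its $\ell_1$ distance to any probability vector. Second, an interior point shifted by the tail of the noise series eventually stays in the simplex. The analysis of (E2) then reduces to a one-step inequality. No differential equation, averaging of the state process, or smoothed Lyapunov function is needed.

Section II collects two standard facts, and Section III describes the model. Section IV states the algorithms and the result. Section V relates the argument to earlier work. The proofs for Section IV are in the Appendix.

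## II. PRELIMINARIES

Let $\Delta$ be the set of probability vectors in $\mathbb R^D$, and let $x^+$ be the entrywise positive part of $x$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm and its induced matrix norm, which is the largest absolute column sum. The step sizes are deterministic, with

$$\gamma_t\ge 0,\qquad \sum_t\gamma_t=\infty,\qquad \sum_t\gamma_t^2<\infty. \tag{1}$$

In particular, $\gamma_t\le1$ for large $t$.

The only probabilistic theorem used is the convergence of $L^2$-bounded martingales [9, Ch. 12], in the following form: *if $\xi_t$ are real martingale differences with $|\xi_t|\le1$, and (1) holds, then $\sum_t\gamma_t\xi_t$ converges with probability one (w.p. 1).* The second fact is a familiar scalar estimate.

**Lemma 1.** *Let (1) hold, let $0<a\le1$, and let $d_t$ be bounded. If real numbers $v_t$ satisfy*

$$v_t\le(1-a\gamma_t)v_{t-1}+\gamma_td_t$$

*for all large $t$, then $\limsup v_t\le a^{-1}\limsup d_t$.*

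**Proof.** Take $L>a^{-1}\limsup d_t$. For large $t$,

$$v_t-L\le(1-a\gamma_t)(v_{t-1}-L),\qquad 0\le1-a\gamma_t\le e^{-a\gamma_t}.$$

The product of these factors tends to zero, so $\limsup v_t\le L$. ∎

## III. MODELING AND PROBLEM FORMULATION

### A. The Dynamical and Observation Model

The system state $s$ and the control $u$ range over finite sets, and the transition probabilities $p(s'\mid s,u)$ are known. The environment is $Q=(q_1,\dots,q_M)$, with $q_k\in\{1,\dots,D\}$. At each step it is drawn afresh from

$$p^*(Q)=\prod_kP_k^*(q_k),$$

where the vectors $P_k^*\in\Delta$ are unknown and may have zero entries.

The system observes $s_t$ exactly, together with a noisy reading $\hat Q_t=(\hat q_{1,t},\dots,\hat q_{M,t})$. Let $p^k_{ij}(s)$ be the known probability of reading $j$ from state $s$ when $q_k=i$.

Let $F^t$ be the history of states and readings up to time $t$. A policy is *non-anticipative* if $u_t$ is $F^t$-measurable. Under such a policy,

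$$\Pr(s_t=s,\,Q_t=Q,\,\hat Q_t=\hat Q\mid F^{t-1})=p(s\mid s_{t-1},u_{t-1})\prod_kP^*_k(q_k)\,p^k_{q_k\hat q_k}(s). \tag{2}$$

### B. The Planning Problem

Let $c$ be the one-step cost and $0\le\beta<1$ the discount factor. For a distribution $\rho$ of the environment and a function $J$ of the system state, put

$$\Gamma[\rho,J](s,Q,u)=\sum_{s'}p(s'\mid s,u)\Big(\sum_{Q'}\rho(Q')\,c((s,Q),(s',Q'),u)+\beta J(s')\Big), \tag{3}$$

$$(T_\rho J)(s)=\sum_Q\rho(Q)\min_u\Gamma[\rho,J](s,Q,u). \tag{4}$$

Averages and minima are nonexpansive in the maximum norm. Hence $T_\rho$ is a $\beta$-contraction in that norm and has a unique fixed point. The fixed point $J^*$ of $T_{p^*}$ is the optimal cost-to-go averaged over the environment. The optimal Q-values are $\Gamma^*=\Gamma[p^*,J^*]$.

## IV. MAPPING AND PLANNING: PERFECT STATE SENSING

### A. Mapping/Estimation

Each component is estimated separately, so $k$ is fixed and suppressed where possible. Let $A_t$ be the matrix whose $(j,i)$ entry is $p^k_{ij}(s_t)$. Its columns are probability vectors. Let $b_t$ be the unit vector indicating the reading $\hat q_{k,t}$.

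**Estimator E1:** From arbitrary $\bar A_0,\bar b_0$, and with any fixed norm $|\cdot|$, let

$$\bar A_t=(1-\gamma_t)\bar A_{t-1}+\gamma_tA_t,\qquad \bar b_t=(1-\gamma_t)\bar b_{t-1}+\gamma_tb_t,$$

$$P_t\in\arg\min_{P\in\Delta}|\bar A_tP-\bar b_t|. \tag{5}$$

**Estimator E2:** From any $P_0\in\Delta$, let

$$P_t=\Pi\{P_{t-1}+\gamma_t(b_t-A_tP_{t-1})\}. \tag{6}$$

The projection is not specified further in [1]. Here $\Pi$ may be either the Euclidean projection onto $\Delta$ or the clip-and-normalize map $y\mapsto y^+/\|y^+\|$.

In [1], the first term inside the braces of (6) is printed as $(1-\gamma_t)P_{t-1}$. The effect of this factor depends on the projection.

- For clipping and normalizing, with $\gamma_t<1$, it is harmless. This map is invariant under positive scaling, so the printed recursion is (6) with steps $\gamma_t/(1-\gamma_t)$, which again satisfy (1).
- For the Euclidean projection, it must be removed. Take $D=2$, a perfect sensor, and $P^*=(1,0)$. Once $\gamma_t\le1/2$, the difference $m_t$ of the two entries of the printed iterate obeys $m_t=(1-2\gamma_t)m_{t-1}+\gamma_t$. Thus $m_t\to1/2$, and $P_t\to(3/4,1/4)\ne P^*$.

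### B. Planning/Adaptive Control

With $P_{k,t}$ denoting the estimate for component $k$, define

$$p_t(Q)=\prod_kP_{k,t}(q_k),\qquad J_t=T_{p_t}J_t,\qquad \Gamma_t=\Gamma[p_t,J_t]. \tag{7}$$

The policies of [1] form a belief on $Q_t$ from $p_t$ and the current reading. Policy (C1) optimizes $\Gamma_t$ at the most likely environment, and policy (C2) optimizes its average under the belief. Both depend only on the observed history, so both are non-anticipative. No other property of them is used.

### C. Convergence Analysis

The first step isolates the randomness. Define the noise at the true parameter by

$$\xi_t=b_t-A_tP^*.$$

Its martingale difference property is [1, Lemma 1], and is rederived in the Appendix.

**Lemma 2.** *Under (1) and any non-anticipative policy, w.p. 1 the tails $r_t=\sum_{\tau>t}\gamma_\tau\xi_\tau$ exist, have entries summing to zero, and satisfy*

$$r_t\to0,\qquad r_{t-1}=r_t+\gamma_t\xi_t. \tag{8}$$

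**Proof.** Given in Appendix A.

The reliable sensor assumption is the following.

**A 1.** *There is $\epsilon>0$ such that $p^k_{ii}(s)\ge\frac12+\epsilon$ for all $k$, $i$ and $s$.*

The corresponding display in [1] has the subscript $ij$. That cannot hold for two different values of $j$, and the accompanying text explains that the correct reading $j=i$ is meant. Since the model is finite, using one $\epsilon$ throughout is no restriction.

The second step shows that the $\ell_1$ norm suits both the sensor and the projection.

**Lemma 3.** *(a) Under A 1, $\|I-\gamma A_t\|\le1-2\epsilon\gamma$ for $0\le\gamma\le1$.*

*(b) If $\sum_iy_i=1$ and $z\in\Delta$, then $\|\Pi y-z\|\le\|y-z\|$ for either choice of $\Pi$.*

**Proof.** Given in Appendix B.

These lemmas yield the main theorem of [1].

**Proposition 1.** *In the model of Section III, let (1) and A 1 hold. Let the policy be (C1), (C2), or any other non-anticipative policy, and let the estimator be (5) or (6). Then, w.p. 1,*

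$$P_{k,t}\to P^*_k,\qquad J_t(s)\to J^*(s),\qquad \Gamma_t(s,Q,u)\to\Gamma^*(s,Q,u)$$

*for all $k$, $s$, $Q$ and $u$.*

**Proof.** Given in Appendix C.

The proof also explains the separation principle of [1]. Once (8) holds, the argument works for every sequence of reliable sensor matrices, however the controller produced it.

## V. RELATION TO PREVIOUS WORK

The model, the estimators and the theorem are due to [1]. Chakravorty and Saha [2] report consistency of a related frequentist mapping method, also for uncertain poses, a case not treated here. The available copy of [1] lacks its appendix, and the proofs in [2] were not examined. The comparison made in this paper is therefore with the general methods [3]–[8], and not line by line with those two papers.

The usual short proof for a projected recursion expands the squared Euclidean error. It needs $x^\top A_tx>0$ for nonzero $x$ with zero sum, and A 1 does not imply this. For example,

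$$A=\begin{pmatrix}.51&.49&.49\\ .49&.51&0\\ 0&0&.51\end{pmatrix},\qquad x=\begin{pmatrix}3\\-2\\-1\end{pmatrix}$$

give $x^\top Ax=-0.21$. Thus $I-\gamma A$ increases the Euclidean length of $x$ for every $\gamma>0$. The same example violates the Euclidean contraction hypothesis used in [4] for a projected fast recursion.

Several ingredients are borrowed. Shifting by a tail sum of the noise is the perturbed state device of stochastic approximation [3]. Removing the noise in order to work directly in a nonsmooth norm appears in Tsitsiklis [6], in Bravo and Cominetti [7], and in Chandak [8]. The last is closest in method, and treats a fixed contraction without projection. The thresholding formula for the Euclidean projection is well known [10], and the planning step is the standard continuity argument for fixed points of contractions.

The contribution here is to combine Lemma 3(b) with an interior comparison point. This handles the projection, the boundary case and the arbitrary sequence of sensor matrices in a single inequality, (10) below.

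## APPENDIX

### A. Proof of Lemma 2

By (2),

$$\Pr(\hat q_{k,t}=j\mid F^{t-1},s_t)=\sum_ip^k_{ij}(s_t)P^*(i)=(A_tP^*)_j.$$

Hence $E[\xi_t\mid F^{t-1},s_t]=0$, and so $E[\xi_t\mid F^{t-1}]=0$. Also, $\xi_t$ is $F^t$-measurable and is a difference of two probability vectors. Its entries therefore lie in $[-1,1]$ and sum to zero. By the martingale theorem, applied to each entry, $\sum_t\gamma_t\xi_t$ converges w.p. 1. The assertions about its tails follow. ∎

### B. Proof of Lemma 3

(a) Write $\alpha=p^k_{ii}(s_t)$. Column $i$ of $I-\gamma A_t$ has absolute sum

$$(1-\gamma\alpha)+\gamma(1-\alpha)=1-\gamma(2\alpha-1)\le1-2\epsilon\gamma.$$

(b) First, $\Pi y\le y^+$ entrywise. For clipping and normalizing, this holds because $\|y^+\|\ge1$. For the Euclidean projection, the same inequality and continuity give $\theta\ge0$ such that the numbers $x_i=(y_i-\theta)^+$ sum to one. Then $y_i-x_i\le\theta$, with equality when $x_i>0$. So $\langle y-x,x'-x\rangle\le\theta-\theta=0$ for every $x'\in\Delta$, which shows that $\Pi y=x\le y^+$.

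Since $z\ge0$, it follows that

$$(\Pi y-z)^+\le(y^+-z)^+=(y-z)^+.$$

Both $\Pi y-z$ and $y-z$ have zero sum, and every vector $v$ with zero sum satisfies $\|v\|=2\|v^+\|$. This proves (b). ∎

### C. Proof of Proposition 1

Fix a sample path on which Lemma 2 holds for all of the finitely many components. Take $t$ large enough that $\gamma_t\le1$.

*Estimator E1.* The residual $w_t=\bar b_t-\bar A_tP^*$ satisfies $w_t=(1-\gamma_t)w_{t-1}+\gamma_t\xi_t$. By (8) and the definition of $\bar A_t$,

$$w_t+r_t=(1-\gamma_t)(w_{t-1}+r_{t-1})+\gamma_tr_{t-1},$$

$$I-\bar A_t=(1-\gamma_t)(I-\bar A_{t-1})+\gamma_t(I-A_t).$$

Take norms and apply Lemma 1 with $a=1$. The first identity gives $w_t\to0$. The second, with Lemma 3(a), gives $\limsup\|I-\bar A_t\|\le1-2\epsilon$.

Since $P^*$ is a candidate in (5), $|\bar A_tP_t-\bar b_t|\le|w_t|$, and hence $|\bar A_t(P_t-P^*)|\le2|w_t|\to0$. For large $t$, $\|I-\bar A_t\|\le1-\epsilon$, and so

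$$\epsilon\|P_t-P^*\|\le\|\bar A_t(P_t-P^*)\|\to0.$$

*Estimator E2.* Fix any $z\in\Delta$ with strictly positive entries, and put $z_t=z-r_t$. By Lemma 2, $z_t\to z$, $z_t\in\Delta$ for large $t$, and

$$z_t=z_{t-1}+\gamma_t\xi_t.$$

The vector being projected in (6) has entries summing to one, and equals

$$y_t=P_{t-1}-\gamma_tA_t(P_{t-1}-P^*)+\gamma_t\xi_t.$$

On subtracting, the noise cancels:

$$y_t-z_t=(I-\gamma_tA_t)(P_{t-1}-z_{t-1})+\gamma_tA_t(P^*-z_{t-1}). \tag{9}$$

Since $\|A_t\|=1$, Lemma 3 gives, for large $t$,

$$\|P_t-z_t\|\le(1-2\epsilon\gamma_t)\|P_{t-1}-z_{t-1}\|+\gamma_t\|P^*-z_{t-1}\|. \tag{10}$$

By Lemma 1, $\limsup\|P_t-z\|\le\|P^*-z\|/(2\epsilon)$. Therefore

$$\limsup\|P_t-P^*\|\le\Big(1+\frac1{2\epsilon}\Big)\|P^*-z\|.$$

As $z$ can be chosen arbitrarily close to $P^*$, it follows that $P_t\to P^*$.

*Planning.* For either estimator, (7) now gives $p_t\to p^*$. Since $J_t=T_{p_t}J_t$ and $J^*=T_{p^*}J^*$,

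$$\|J_t-J^*\|_\infty\le\beta\|J_t-J^*\|_\infty+\|T_{p_t}J^*-T_{p^*}J^*\|_\infty.$$

The expressions (3) and (4) consist of finite sums, products and minima, so they are continuous in $(\rho,J)$. The last term above therefore tends to zero, and $J_t\to J^*$ because $\beta<1$. By continuity again, $\Gamma_t=\Gamma[p_t,J_t]\to\Gamma^*$. ∎

The fixed point equation for $J_t$ is printed in [1] with the true mean cost in place of the estimated one. The planning argument applies unchanged to that version.
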